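# Worst-Case Optimality of the Exponent 2/5 for Probability Sensitivities When the Simulation Code Is Known

Claude

*Autonomous unpublished manuscript*

The pathwise kernel estimator of Hong and Liu (2010) estimates the derivative of a probability at the rate $n^{-2/5}$. Conditioning and importance sampling raise this rate to $n^{-1/2}$ in many models by exploiting their structure, and statistical lower bounds do not apply to such methods. We show that acceleration can be impossible even when the simulation code is known and every randomized digital algorithm is allowed.

We construct a single terminating simulation, with finite expected but unbounded running time, that meets the conditions for the rate $n^{-2/5}$ and for which no algorithm with computing budget $n$ has error $o_p(n^{-2/5}(\log n)^{-3})$. We also construct a single steady-state simulation with pathwise derivatives $\pm1$, polylogarithmic time per observation, and output that is asymptotically i.i.d. in total variation. In this model no algorithm estimates the sensitivity with error $o_p(n^{-2/5})$, or the probability with error $o_p(n^{-1/2})$. No complexity conjecture is used. The models are built for the purpose, and each algorithm is shown to fail along a sequence of budgets. The main tool is a time hierarchy theorem for the randomized approximation of one real number. For simulations given by circuits, under uniform smoothness and moment bounds, we show that a general method with a better exponent exists if and only if circuit satisfiability can be decided exponentially faster than by exhaustive search.

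*Subject classifications:* simulation efficiency; derivative estimation; lower bounds; computational complexity.

## 1. Introduction

A lender wants to know how a default probability responds to a market parameter. A service manager wants to know how the chance of a long wait responds to the speed of a server. Both quantities have the form $p_y'(\theta)$, where $p_y(\theta)=\Pr\{L(\theta)\le y\}$ and $L(\theta)$ is the output of a terminating or steady-state simulation. The probability can be estimated from $n$ observations at the rate $n^{-1/2}$. A basic question is whether its sensitivity can be estimated equally well.

Hong and Liu (2010), building on Hong (2009), give a partial answer. Their kernel estimator needs only the output and its pathwise derivative, and it converges at the rate $n^{-2/5}$. When the model has enough structure, importance sampling places every observation near the threshold and restores the rate $n^{-1/2}$. The other methods that reach $n^{-1/2}$ also rely on structure. They include smoothed perturbation analysis (SPA; Fu and Hu 1997), changes of variables (Feng and Liu 2016), and generalized likelihood ratios (Peng et al. 2018). Unbiased derivative estimators are still being developed, for discontinuous payoffs (Lakshtanov 2026) and for stationary means (Wang and Rhee 2026). This record suggests that a suitable device might exist for every model, if one were clever enough to find it.

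The known lower bounds do not exclude this. The minimax bounds for density estimation (Farrell 1972) and for finite differences (Lam et al. 2020) concern an observer who does not know the model. A simulation analyst has the code, which determines the answer, and may design an algorithm for that code alone. Some negative results do allow a complete description of the problem (Myhill 1971, Gamarnik 2007), but they concern computability and do not identify a rate of convergence.

In this paper, we prove lower bounds for fixed and fully known models, against all randomized programs.

1. There is a terminating simulation with finite expected running time for which the kernel estimator converges at the rate $n^{-2/5}$, and no program with budget $n$ has error $o_p(n^{-2/5}(\log n)^{-3})$ (Theorem 2). The same lower bound holds for an M/G/1 queue whose service times are generated by this simulation (Corollary 2).
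2. There is a steady-state simulation, with polylogarithmic time per observation and pathwise derivatives $\pm1$, whose limiting output sequence satisfies all the hypotheses of Hong and Liu. No program estimates its sensitivity with error $o_p(n^{-2/5})$, or its probability with error $o_p(n^{-1/2})$ (Theorem 3).

Thus the gap between the two exponents can persist when nothing about the model is unknown. To our knowledge, these are the first unconditional lower bounds with these exponents for algorithms that may use the code. They are worst-case results: the models are artificial, and each program is shown to fail at infinitely many budgets, not at every budget.

The proofs require a real number that randomized programs can approximate at a prescribed rate and no faster. For deterministic programs, such numbers come from ordinary diagonalization (Hartmanis and Stearns 1965). For randomized programs, a comparably fine hierarchy of decision problems is a long-standing question (see Lu et al. 2021). Hierarchies are known with advice (Barak 2002, Fortnow and Santhanam 2004), for approximable functions of an input string (Kabanets et al. 2000), on average (Pervyshev 2007), and for sampling (Watson 2014). We borrow the technique of delayed diagonalization (Žák 1983), which the last two papers also use. The new difficulty is that we have only one number. Every digit influences all finer approximations, so the digits cannot be treated as separate instances. We resolve this with real-valued digits and a nonexpansive recursion, and obtain a hierarchy that is tight up to a constant factor for every rational exponent below $1/2$ (Theorem 1).

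We give the assumptions and the model of computation in §2 and prove the hierarchy theorem in §3. Terminating and steady-state simulations are treated in §§4 and 5. In §6 we consider simulations of bounded length and relate their acceleration to circuit satisfiability. Two examples follow in §7, and §8 concludes.

## 2. Background

### 2.1. The Kernel Estimator

Write $L=L(\theta)$ and $D=L'(\theta)$ at the parameter value of interest. Let
$$F(t,\theta)=\Pr\{L(\theta)\le t\},\qquad h(t)=\mathrm E[D\,1_{\{L\le t\}}],\qquad h_r(t)=\mathrm E[|D|^r1_{\{L\le t\}}].$$
Hong and Liu (2010) work under the following conditions, where $\gamma\ge0$.

**Assumption 1.** *At each $\theta$, $L'(\theta)$ exists with probability 1, and $|L(\theta+\Delta)-L(\theta)|\le\mathcal K|\Delta|$ for all small $\Delta$, where $\mathrm E\mathcal K<\infty$.*

**Assumption 2.** *$F$ is continuously differentiable at $(y,\theta)$ for each $\theta$.*

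**Assumption S$_\gamma$.** *The derivatives $h'''(y)$, $h_2'(y)$ and $h_{2+\gamma}'(y)$ exist.*

Assumptions 1 and 2 give $p_y'(\theta)=-h'(y)$, which leads to the estimator
$$\bar M_n=-\frac1{2n\delta_n}\sum_{i=1}^nD_i\,1_{\{|L_i-y|\le\delta_n\}}.$$
Under S$_0$, its bias is $O(\delta_n^2)$ and its variance is $O(1/(n\delta_n))$. Its error is therefore $O_p(n^{-2/5})$ when $\delta_n\asymp n^{-1/5}$. Under S$_\gamma$ with $\gamma>0$, it is also asymptotically normal. Hong and Liu treat both i.i.d. observations and stationary $\phi$-mixing observations with $\sum_k\sqrt{\phi(k)}<\infty$.

From now on $y=0$. We write $p(\theta)=p_0(\theta)$ and estimate $p(0)$ and $p'(0)$.

### 2.2. Programs and Estimators

A *program* is a finite program for a random-access machine (Cook and Reckhow 1973) that may toss one fair coin per step.¹ We use two standard properties of this machine.

- Arithmetic on rationals with $k$ digits takes $k^{O(1)}$ steps.
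- An interpreter runs any program with a slowdown factor that depends only on that program. It can be paused or stopped after $N$ of its own steps, at a total cost of $O(N)$.

An *estimator* is any program $A$ that, given $n$, runs for $O_p(n)$ steps and prints a number $A(n)$ in binary. Its error for a target $x$ is $A(n)-x$. Thus $n$ measures computing effort, as in Glynn and Whitt (1992), and an expected cost of $O(n)$ is allowed. An estimator may contain the code of the model and the results of any finite analysis of it. It need not simulate the model at all.

We write $\operatorname{polylog}n$ for a factor bounded by a fixed power of $\log n$. The statement that no estimator has error $o_p(\rho_n)$ means the following: for each estimator there is a $c>0$ such that $\Pr\{|A(n)-x|>c\rho_n\}>c$ for infinitely many $n$.

### 2.3. A Family of Models

Let $\xi$ be the sum of four independent uniform variables on $(-1/2,1/2)$, with density $g$ and distribution function $G$. The function $g$ is even, twice continuously differentiable, and supported on $[-2,2]$. It satisfies $g\le g(0)=2/3$ and $|g''|\le2$.

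Each of our simulations computes dyadic rationals $(\mu,\sigma,D)$, with $\sigma>0$, and sets
$$L(\theta)=\mu+\sigma\xi+\theta D,\tag{1}$$
where $\xi$ is independent of $(\mu,\sigma,D)$. The digits of the four uniform variables are tossed as needed. More than $k$ digits of each are needed to compare $L$ with a given threshold only with probability $O(2^{-k})$.

**Lemma 1.** *Let $J$ be a nonnegative integer-valued random variable, with $(J,\mu,D)$ independent of $\xi$. In (1), let $\sigma=2^{-J}$, let $|\mu|=3$ if $J=0$, and let $\mu=0$ otherwise. Suppose that*
$$\mathrm E\big[2^J(1+|D|^{2+\gamma})\big]<\infty,\qquad\sum_{j\ge1}8^j\,\big|\mathrm E[D1_{\{J=j\}}]\big|<\infty.\tag{2}$$
*Then Assumptions 1, 2 and S$_\gamma$ hold, and*
$$p'(0)=-\frac23\sum_{j\ge1}2^j\,\mathrm E[D1_{\{J=j\}}].\tag{3}$$

**Proof.** Assumption 1 holds with $\mathcal K=|D|$. We have $F(t,\theta)=\mathrm E\,G(2^J(t-\mu-\theta D))$. The partial derivatives of the integrand are continuous and bounded by $2^J(1+|D|)$, which is integrable. Hence $F$ is continuously differentiable, and differentiating in $\theta$ gives (3). The same argument applies to $h_r(t)=\mathrm E[|D|^rG(2^J(t-\mu))]$ for $r=2$ and $r=2+\gamma$.

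For $|t|<1$, the contribution of $\{J=0\}$ to $h(t)$ is constant, so
$$h(t)=\text{constant}+\sum_{j\ge1}\mathrm E[D1_{\{J=j\}}]\,G(2^jt).$$
By (2), this series and its first three termwise derivatives converge uniformly. ∎

## 3. Numbers with a Prescribed Rate of Estimation

Fix a rational $\alpha\in(0,1/2]$ and an integer $\beta\ge0$. Let
$$\rho_n=n^{-\alpha}(\log n)^{-\beta},\qquad a_j=4^{-j},\qquad n_j=2^j+\big\lceil(4^jj^{-\beta})^{1/\alpha}\big\rceil.$$
Then $\rho_{n_j}\asymp a_j$. We construct a number $x=\sum_{j\ge1}a_jb_j$ with real digits $b_j\in[-1,1]$.

The idea is to let the partial sums follow the output of a candidate estimator over a long block of digits. If the candidate is too accurate, the partial sums cannot fall behind $x$. The last digit of the block then moves $x$ too far ahead of them.

### 3.1. The Construction

Divide the positive integers into blocks $[u_e,v_e]$, where
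$$u_1=1,\qquad v_e=2^{2^{u_e}},\qquad u_{e+1}=v_e+1.$$
Let $(A_e,c_e)$, $e\ge1$, be a list, computable in time polynomial in $e$, in which every pair consisting of a program and a positive integer occurs infinitely often.

For $u_e\le j<v_e$, define a random variable $R_j$ as follows. Run the interpreter for $n_j$ steps on the program $A_e$ with input $\lceil n_j/c_e\rceil$. If it finishes and prints a number, truncate that number to $[-1,1]$ and round it to $3j$ binary places. Otherwise let $R_j=0$. One copy of $R_j$ uses at most $n_j$ coins and $O(n_j)$ steps, uniformly in $e$.

Let $\psi(t)=\max\{-1,\min\{t,1\}\}$. Set $x_0=0$ and $x_j=x_{j-1}+a_jb_j$, where
$$b_j=\mathrm E\,\psi\!\left(\frac{R_j-x_{j-1}}{a_j}\right)\quad(u_e\le j<v_e),\qquad\quad b_{v_e}=\begin{cases}+1,&b_{u_e}\le0,\\-1,&b_{u_e}>0.\end{cases}\tag{4}$$
Because $|b_j|\le1$, the limit $x=\lim_jx_j$ exists, and
$$|x-x_j|\le a_j/3\qquad(j\ge0).\tag{5}$$

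### 3.2. No Estimator Is Faster

Suppose that an estimator $A$ of $x$ has error $o_p(\rho_n)$. Choose an integer $c$ such that, for all large $j$, the interpreter completes $A(\lceil n_j/c\rceil)$ within $n_j$ steps with probability at least $31/32$. With $c$ fixed, we have $A(\lceil n_j/c\rceil)-x=o_p(a_j)$.

Let $d_j=(x-x_{j-1})/a_j$. By (5) and the definition of $x_j$,
$$|d_j-b_j|\le\tfrac13,\qquad d_{j+1}=4(d_j-b_j).\tag{6}$$
Consider a block $[u,v]$ assigned to $(A,c)$. If $u$ is large enough, then for every $u\le j<v$,
$$|b_j-\psi(d_j)|\le\mathrm E\min\left\{2,\frac{|R_j-x|}{a_j}\right\}\le\frac1{16}+o(1)\le\frac18.\tag{7}$$

Suppose first that $b_u\le0$. Then $d_u\le1/3$ by (6). If $u\le j<v$ and $d_j\le1/2$, then $\psi(d_j)\ge d_j$. Hence $b_j\ge d_j-1/8$ by (7), and $d_{j+1}\le1/2$ by (6). Induction gives $d_v\le1/2$. However, $b_v=1$, so (6) gives $d_v\ge2/3$, a contradiction.

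If $b_u>0$, the same argument with signs reversed gives both $d_v\ge-1/2$ and $d_v\le-2/3$. Therefore no such estimator exists.

### 3.3. The Rate Is Attained

The last digit of a block $[u,v]$ can be computed exactly. To do so, compute $b_1,\dots,b_u$ in order from (4), enumerating all coin sequences. Each $b_i$ is a dyadic rational with $2^{O(u)}$ digits, and each $R_i$ uses $2^{O(u)}$ coins. The cost is $2^{2^{O(u)}}$, which is $O(2^v)$ and hence $O(n_v)$.

We estimate the other digits by simulation. Fix a final level $k$, set $\hat x_0=0$, and let $m_j=16^{k-j}(k-j+1)^4$. If $j\le k$ ends a block, set $\hat x_j=\hat x_{j-1}+a_jb_j$. Otherwise, draw fresh independent copies $R_j^{(1)},\dots,R_j^{(m_j)}$ and set
$$\hat x_j=\hat x_{j-1}+\frac{a_j}{m_j}\sum_{i=1}^{m_j}\psi\!\left(\frac{R_j^{(i)}-\hat x_{j-1}}{a_j}\right).$$

Let $T_j(z)=z+a_j\mathrm E\,\psi((R_j-z)/a_j)$, so that $x_j=T_j(x_{j-1})$. For each $r$, the function $z\mapsto z+a_j\psi((r-z)/a_j)$ is continuous and piecewise linear, with slopes $0$ and $1$. Hence $T_j$ is 1-Lipschitz, and earlier errors are not amplified. Given $\hat x_{j-1}$, the variable $\hat x_j$ has mean $T_j(\hat x_{j-1})$ and variance at most $a_j^2/m_j$. It follows that
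$$\mathrm E|\hat x_j-x_j|\le\mathrm E|\hat x_{j-1}-x_{j-1}|+\frac{a_k}{(k-j+1)^2}.$$
This also holds when $j$ ends a block. Summing over $j$ and using (5) gives
$$\mathrm E|\hat x_k-x|\le(\pi^2/6+1/3)\,a_k\le2a_k.$$

All numbers in this recursion are rationals with $k^{O(1)}$ digits. The total cost is therefore
$$O\Big(\sum_{j\le k}m_jn_j\Big)+16^kk^{O(1)}.\tag{8}$$
With $i=k-j$, we have $n_j/n_k=O(4^{-i/\alpha}(i+1)^{\beta/\alpha})$. If $\alpha<1/2$, then $4^{1/\alpha}>16$, so (8) is $O(n_k)$. Given a budget $n$, we take the largest $k$ with $n_k\le n$, and then $a_k=O(\rho_n)$. If $\alpha=1/2$, then (8) is $a_k^{-2}k^{O(1)}$. We have proved the following theorem.

**Theorem 1.** *Let $\alpha\in(0,1/2]$ be rational, let $\beta\ge0$ be an integer, and let $\rho_n=n^{-\alpha}(\log n)^{-\beta}$. There is a number $x\in[-1/3,1/3]$ for which no estimator has error $o_p(\rho_n)$. If $\alpha<1/2$, some estimator of $x$ has error $O_p(\rho_n)$. If $\alpha=1/2$, some estimator of $x$ has error $O_p(n^{-1/2}\operatorname{polylog}n)$.*

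### 3.4. A Series Representation

To place a number inside a simulation, we write it as a telescoping series of expectations, as in the debiasing method of McLeish (2011) and Rhee and Glynn (2015). Let $w_j=4^{-\lceil\log_2(j+1)\rceil}$. These weights are powers of two, with $(2j)^{-2}\le w_j\le j^{-2}$ and $\sum_{j\ge1}w_j=1/2$.

**Lemma 2.** *Suppose that a number $x$ has an estimator with error $O_p(n^{-\alpha}(\log n)^{-\beta})$, where $\alpha\in(0,1/2]$ is rational and $\beta$ is an integer of either sign. Then some program, given $j\ge1$, generates dyadic variables $X_j$ and $Y_j$ with $O(j)$ digits such that*
$$\|X_j-x\|_4=O(w_j4^{-j}),\qquad\sup_j\|Y_j\|_4<\infty,\qquad x=\sum_{j\ge1}w_j4^{-j}\,\mathrm EY_j.$$
*It always stops within $O(4^{j/\alpha}j^{1+(2-\beta)/\alpha})$ steps.*

**Proof.** Let $\varepsilon_j=w_j4^{-j}$ and $N_j=K\lceil(4^jj^{2-\beta})^{1/\alpha}\rceil$. Run the estimator on input $N_j$, and return $0$ if it takes more than $KN_j$ steps. If the integer $K$ is large enough, then for every $j$ the result is within $\varepsilon_j$ of $x$ with probability at least $3/4$.

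Take the median of $2Kj+1$ independent runs. Truncate it to a fixed interval containing $x$, round it to a multiple of $\varepsilon_j$, and call the result $X_j$. By Hoeffding's inequality,
$$\Pr\{|X_j-x|>2\varepsilon_j\}\le e^{-Kj/4}\le\varepsilon_j^4$$
when $K$ is large. This gives the first bound.

Let $X_0=0$ and $Y_j=(X_j-X_{j-1})/\varepsilon_j$. The second bound follows from $\varepsilon_{j-1}\le16\varepsilon_j$ for $j\ge2$, and the series telescopes. The cost is $O(jN_j)$. ∎

## 4. Limits of Estimation via Terminating Simulations

A *terminating simulation* is a program that produces one observation and stops, with finite expected running time. Fix a rational $\gamma\in[0,1)$ and let
$$\alpha_\gamma=\frac{2+2\gamma}{5+3\gamma},\qquad\text{so that}\qquad\frac2{\alpha_\gamma}=3+\frac2{1+\gamma}.$$
Note that $\alpha_0=2/5$ and $\alpha_\gamma<1/2$.

Let $x$ be any number that has an estimator with error $O_p(n^{-\alpha_\gamma}(\log n)^{-3})$. We build a model whose sensitivity is $x$ by putting each term of a series into a narrow bump at the threshold. Shrinking bumps were used by Myhill (1971) to encode a computation in a derivative. Here their sizes must respect smoothness, moments and running time simultaneously.

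Apply Lemma 2 to $-3x/2$. Because $\beta=3$, generating $Y_j$ takes $O(4^{j/\alpha_\gamma})$ steps. For $j\ge1$, let
$$B_j=2^{\lceil2j/(1+\gamma)\rceil},\qquad q_j=w_j\,8^{-j}B_j^{-1}.$$
One run consists of the following steps.

1. Draw $N$ with $\Pr\{N=j\}=2^{-j}$, $j\ge1$. Set $J=N$ with probability $2^Nq_N$, and $J=0$ otherwise.
2. If $J=0$, set $D=1$ and let $\mu=\pm3$ with equal probabilities. If $J=j\ge1$, generate $Y_j$ and set $D=B_jY_j$ and $\mu=0$.
3. Set $\sigma=2^{-J}$ and define $L(\theta)$ by (1).

The acceptance probability in Step 1 is a power of two whose exponent is $O(N)$. Thus Step 1 is exact and has finite expected cost, and $\Pr\{J=j\}=q_j$. Since $q_j\le w_j4^{-j/\alpha_\gamma}$, the expected cost of Step 2 is $O(\sum_jw_j)$, which is finite.

Next we check (2). We have
$$2^jq_j\le w_j,\qquad2^jq_jB_j^{2+\gamma}=w_j4^{-j}B_j^{1+\gamma}\le4w_j,\qquad8^jq_jB_j=w_j.$$
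The fourth moments of the $Y_j$ are bounded, so both conditions hold. By (3),
$$p'(0)=-\frac23\sum_{j\ge1}w_j4^{-j}\,\mathrm EY_j=x.$$
Also, $p(0)=1/2$ by symmetry. Taking $x$ from Theorem 1, with $\alpha=\alpha_\gamma$ and $\beta=3$, gives the following result.

**Theorem 2.** *For each rational $\gamma\in[0,1)$, there is a terminating simulation with finite expected running time that satisfies Assumptions 1, 2 and S$_\gamma$, and for which no estimator of $p'(0)$ has error*
$$o_p\big(n^{-\alpha_\gamma}(\log n)^{-3}\big).$$
*In particular, no estimator has error $O_p(n^{-1/2})$. When $\gamma=0$, the exponent is $\alpha_0=2/5$.*

**Remark 1.** Computing $\bar M_n$ in this model costs $O_p(n\operatorname{polylog}n)$ steps. When $\gamma=0$, no program therefore improves on the kernel estimator by more than a power of $\log n$. When $\gamma>0$, the model also meets the moment condition of Hong and Liu's central limit theorem, and $\alpha_\gamma\to2/5$ as $\gamma\to0$.

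## 5. Limits of Estimation via Steady-State Simulations

The model of §4 has rare long runs and rare large derivatives. A steady-state simulation needs neither, because it can spread a long computation over many observations. We first specify the steady-state law and then give a program whose output approaches it.

### 5.1. The Steady-State Law

Let $x$ and $z$ be the numbers given by Theorem 1 for $(\alpha,\beta)=(2/5,0)$ and $(1/2,0)$, respectively. Apply Lemma 2 to $x$, so that generating $Y_j$ costs $32^jj^{O(1)}$ steps. Choose a power of two $K\ge\sup_j\|Y_j\|_2$, and define
$$\lambda_0=z,\qquad\lambda_j=4^{-j}\,\mathrm EY_j/K\quad(j\ge1).$$
All of these numbers lie in $[-1/3,1/3]$. In this section, let $q_j=w_j2^{-j}$ for $j\ge1$, and let $q_0=1-\sum_{j\ge1}q_j$.

Draw $J$ with probabilities $q_j$. Given $J=j$, draw a sign $S\in\{-1,1\}$ with mean $\lambda_j$. In (1), set
$$(\mu,\sigma,D)=\begin{cases}(-3S,\,1,\,1),&J=0,\\(0,\,2^{-J},\,S),&J\ge1.\end{cases}\tag{9}$$
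Let $P$ be the resulting law of $(L,D)$.

We have $|D|=1$, $\sum_{j\ge1}2^jq_j=1/2$, and $8^jq_j|\lambda_j|\le w_j$ for $j\ge1$. Lemma 1 therefore applies for every $\gamma$, and
$$p(0)=\frac12+\frac{q_0}2\,z,\qquad p'(0)=-\frac2{3K}\,x.\tag{10}$$
The positive constant $q_0$ can be computed to $k$ digits in $k^{O(1)}$ steps. Hence the lower bounds for $z$ and $x$ pass to $p(0)$ and $p'(0)$.

### 5.2. The Simulation and Its Convergence

The program works in epochs $\ell=1,2,\dots$, and epoch $\ell$ contains $2^\ell$ observations. In that epoch it uses (9), with each $\lambda_j$ replaced by an estimate $\hat\lambda_{j,\ell}$ prepared in advance from fresh coins.

For $j\ge1$, let $m_{j,\ell}=\lfloor\ell^22^\ell32^{-j}\rfloor$. Let $\hat\lambda_{j,\ell}$ be $4^{-j}/K$ times the average of $m_{j,\ell}$ independent copies of $Y_j$, or $0$ if $m_{j,\ell}=0$. Since $\max\{\lfloor t\rfloor,1\}\ge t/2$,
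$$q_j\,\mathrm E(\hat\lambda_{j,\ell}-\lambda_j)^2\le\frac{q_j16^{-j}}{\max\{m_{j,\ell},1\}}\le\frac{2w_j}{\ell^22^\ell}.$$
For $j=0$, use the variable $X_{\lceil\ell/4\rceil}$ obtained by applying Lemma 2 to $z$. Its mean square error is $O(\ell^{-4}2^{-\ell})$, and its cost is $2^\ell\ell^{O(1)}$. Finally, truncate all estimates to $[-1,1]$ and round them to $2\ell$ binary places. Then
$$2^\ell\sum_{j\ge0}q_j\,\mathrm E(\hat\lambda_{j,\ell}-\lambda_j)^2=O(\ell^{-2}).\tag{11}$$

We next bound the time per observation. Because $m_{j,\ell}=0$ for $j>\ell$, preparing all the estimates for epoch $\ell$ takes at most $2^\ell\ell^{O(1)}$ steps. The program spreads this work evenly over epoch $\ell-1$, and it prepares the first epoch at the start. It draws $J$ as in Step 1 of §4, using the present $q_j$, except that it stops and sets $J=0$ once it finds that $N>2\ell$. Each observation in epoch $\ell$ then takes $\ell^{O(1)}$ steps, whatever the coins show.

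It remains to compare the output with an i.i.d. sequence from $P$. The cutoff on $N$ affects epoch $\ell$ with probability at most $2^\ell4^{-\ell}=2^{-\ell}$, so consider the program without the cutoff. Given all the estimates, its observations are independent. The Kullback–Leibler divergence of a sign with mean $\hat\lambda$ from a sign with mean $\lambda\in[-1/3,1/3]$ is at most the chi-square divergence, which is
$$\frac{(\hat\lambda-\lambda)^2}{1-\lambda^2}\le2(\hat\lambda-\lambda)^2.$$
The Kullback–Leibler divergence adds over independent observations. It does not increase when $(J,S,\xi)$ is mapped to $(L,D)$, and it is convex under averaging over the estimates. By (11), the entire output from epoch $\ell$ onward therefore has divergence $O(\sum_{k\ge\ell}k^{-2})=O(1/\ell)$ from the i.i.d. sequence.

Pinsker's inequality and the bound for the cutoff now give a total variation distance of $O(\ell^{-1/2})$. This completes the proof of the following theorem.

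**Theorem 3.** *There is a program that produces observations $(L_i,D_i)$, $i\ge1$, of the form (1), with the following properties.*

(a) *$|D_i|=1$, and the $i$th observation always takes $O(\operatorname{polylog}i)$ steps, apart from the digits of $\xi$.*

(b) *As $k\to\infty$, the law of the whole sequence $(L_i,D_i)_{i>k}$ converges in total variation to that of an i.i.d. sequence. Its marginal law satisfies Assumptions 1, 2 and S$_\gamma$ for every $\gamma$.*

(c) *No estimator of the steady-state sensitivity $p'(0)$ has error $o_p(n^{-2/5})$.*

(d) *No estimator of the steady-state probability $p(0)$ has error $o_p(n^{-1/2})$.*

**Remark 2.** The limiting sequence has $\phi(k)=0$ for all $k\ge1$, so it meets Hong and Liu's mixing condition. Any fixed number of initial observations is asymptotically negligible in $\bar M_n$ and in the sample proportion. By (b), these two estimators, computed from the first $n$ actual observations, have errors $O_p(n^{-2/5})$ and $O_p(n^{-1/2})$. Both exponents in Theorem 3 are therefore exact.

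**Remark 3.** By starting the program at a late epoch, the distance in (b) can be made as small as desired already at $k=0$. The output is then nearly indistinguishable from an i.i.d. sequence, even with no warm-up. The internal state, however, is not recurrent, and its memory grows without bound.

## 6. Accelerating the Rate of Convergence for Simulations of Bounded Length

Both constructions use computations of unbounded length. We now consider simulations whose length is bounded in advance, and methods that receive the code as input.

A *circuit simulation* is a Boolean circuit that maps fair bits to the binary digits of $(\mu,\sigma,D)$ in (1). Let $m$ be its size, including inputs and outputs. We call it *normalized* if the density of $L$ and the functions $h_2'$ and $|h'''|$ are everywhere at most 1. Define two exponents.

- $\tau^*$ is the infimum of the $\tau\ge0$ for which one program, given any normalized circuit simulation and any rational $\varepsilon\in(0,1)$, finds $p'(0)$ within $\varepsilon$ with probability at least $2/3$ in $\varepsilon^{-\tau}m^{O(1)}$ steps. It is enough to consider $\varepsilon$ that are powers of two.
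- $s^*\le1$ is the infimum of the $s\ge0$ for which one program decides, with probability at least $2/3$ and in $2^{sk}m^{O(1)}$ steps, whether a circuit of size $m$ with $k$ inputs is satisfiable.

The kernel rate corresponds to $\tau=5/2$ and the rate $n^{-1/2}$ to $\tau=2$. The importance sampler of Hong and Liu (2010, §5.2) draws each input from the values that can still lead into the window. Deciding whether a partial input can be completed in this way is a satisfiability problem. The next theorem shows that any general acceleration must solve such problems faster. Its proof uses the hashing methods of Stockmeyer (1985) and Valiant and Vazirani (1986); see Dell and Lapinskas (2018) for related reductions that preserve exponents.

**Theorem 4.** *We have $\frac52s^*\le\tau^*\le2+\frac12s^*$. In particular, $\tau^*<5/2$ if and only if $s^*<1$.*

**Proof.** *Lower bound.* Valiant and Vazirani show that random parity constraints turn a satisfiable circuit with $k$ inputs into one with exactly one solution, with probability $\Omega(1/k)$. They add no inputs and create no solutions. It therefore suffices to distinguish no solution from exactly one. By adding at most four inputs that must equal zero, we may assume that $k$ is a positive multiple of 5.

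Let $\delta=2^{-k/5}$ and draw an input uniformly. Return $(\mu,\sigma,D)=(0,\delta,\delta^{-2}/2)$ if it is a solution, and $(3,1,0)$ otherwise. With no solution, $p'(0)=0$. With one solution,
$$h(t)=\tfrac12\delta^3G(t/\delta),\qquad h_2'(t)=\tfrac14g(t/\delta),\qquad p'(0)=-\delta^2/3,$$
and the density of $L$ is at most $\frac23(1+\delta^4)\le1$. The simulation is normalized in both cases. Accuracy $\varepsilon=\delta^2/8$ separates the cases, so $s^*\le2\tau^*/5$.

*Upper bound.* Take $s\in(s^*,1)$, or $s=1$ if $s^*=1$. Choose a power of two $\delta$ with $5\delta^2\le\varepsilon<20\delta^2$, and let $N=2^k=\delta^{-5}$. Cut the four uniform variables to $O(m+k)$ digits. Because $g$ is bounded and $|D|\le2^m$, we can ensure that this changes each of $\mathrm E[D^i1_{\{|L|\le\delta\}}]$, $i=0,1,2$, by at most $\delta^3$. An observation is now a function of $r=O(m+k)$ bits.

Use the $N$ bit strings $H\iota+b$, $\iota\in\{0,1\}^k$, where the $r\times k$ matrix $H$ and the vector $b$ are uniform over the field with two elements. These strings are uniform and pairwise independent. The kernel estimator based on them has bias at most $\delta^2$ and variance at most $\delta^4$. Its error is thus at most $5\delta^2$ with probability at least $15/16$. The number $Q$ of indices whose observations fall in the window has mean at most $3\delta^{-4}$, so $Q\le48\delta^{-4}$ with probability at least $15/16$.

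Only these $Q$ observations contribute to the estimator. To find them, explore the binary tree of prefixes of $\iota$. Extend a prefix only if the satisfiability algorithm reports that some completion falls in the window. With $O(k)$ repetitions per query, all answers are correct with probability at least $15/16$. At depth $d$ there are then at most $\min\{2^d,2Q+1\}$ queries, each with $k-d$ free inputs, and
$$\min\{2^d,2Q+1\}\,2^{s(k-d)}\le(2Q+1)^{1-s}N^s=O(\delta^{-4-s}).$$
On these events the total time is $\varepsilon^{-2-s/2}(m+k)^{O(1)}$. We stop the program at this bound. It succeeds with probability at least $13/16$, so $\tau^*\le2+s/2$. ∎

**Remark 4.** A proof that $\tau^*>2$ would give $s^*>0$, and hence $\mathrm P\ne\mathrm{NP}$. An unconditional impossibility theorem for circuit simulations would therefore have to settle that question.

## 7. Examples

### 7.1. Unbiased Estimators

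SPA, likelihood ratio and weak derivative methods all seek a random variable $Z$ with $\mathrm EZ=p'(0)$. We call $Z$ *implementable* if a program generates it to $k$ binary places in expected time $k^{O(1)}$.

**Corollary 1.** *In each model of Theorem 2, every implementable unbiased estimator of $p'(0)$ has infinite variance. When $\gamma=0$, every such estimator has infinite moments of all orders above $5/3$, and this threshold is sharp.*

**Proof.** Suppose that $\mathrm E|Z|^r<\infty$ for some $r\in(1,2]$. By the inequality of von Bahr and Esseen (1965), the average $\bar Z_N$ of $N$ independent copies satisfies
$$\mathrm E|\bar Z_N-\mathrm EZ|^r\le2N^{1-r}\,\mathrm E|Z-\mathrm EZ|^r.$$
A budget of $n$ pays for $n/\operatorname{polylog}n$ copies, each to $\lceil\log_2n\rceil$ places. This gives an estimator with error $O_p(n^{-(1-1/r)}\operatorname{polylog}n)$. Theorem 2 forces $1-1/r\le\alpha_\gamma$. Hence $r<2$, and $r\le5/3$ when $\gamma=0$.

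For sharpness, let $\gamma=0$ and condition on $(J,\mu,D)$. By (3), the resulting SPA estimator is $Z=-\frac232^JD1_{\{J\ge1\}}$. Here $B_j=4^j$ and $q_j=w_j32^{-j}$, so
$$\mathrm E|Z|^{5/3}\le\sum_{j\ge1}w_j\,\mathrm E|Y_j|^{5/3}<\infty.\qquad∎$$

### 7.2. A Queueing Example

Let $L(\theta)$ be the model of Theorem 2 with $\gamma=0$. Consider a first-come, first-served M/G/1 queue with arrival rate $1/8$ and i.i.d. service times
$$V(\theta)=3+\psi(L(\theta))\in[2,4].$$
Its load is at most $1/2$ for every $\theta$. Let $W(\theta)$ be the steady-state waiting time of a customer, which is independent of that customer's service time. We are interested in the sojourn time probability $\pi(\theta)=\Pr\{W(\theta)+V(\theta)\le3\}$.

Let $\nu(\theta)=\mathrm EV(\theta)$. The service time survival function equals 1 on $[0,2)$, so the Pollaczek–Khinchine series gives
$$\Pr\{W(\theta)\le w\}=\Big(1-\frac{\nu(\theta)}8\Big)\sum_{k\ge0}\frac{(w/8)^k}{k!}=\Big(1-\frac{\nu(\theta)}8\Big)e^{w/8},\qquad0\le w\le2.$$
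Because $V(\theta)\le3$ exactly when $L(\theta)\le0$, it follows that
$$\pi(\theta)=\Big(1-\frac{\nu(\theta)}8\Big)\big(p(\theta)+\chi(\theta)\big),\qquad\chi(\theta)=\mathrm E\big[e^{(3-V(\theta))^+/8}-1\big].$$

Both $\nu$ and $\chi$ are expectations of piecewise smooth Lipschitz functions of $L(\theta)$, which has a density. Their derivatives at $0$ are therefore expectations of pathwise derivatives. These pathwise derivatives are implementable and bounded by $|D|$, and $\mathrm ED^2<\infty$ by (2). Hence $\nu'(0)$, $\chi'(0)$ and $\chi(0)$ all have estimators with error $O_p(n^{-1/2}\operatorname{polylog}n)$.

By symmetry, $\nu(0)=3$ and $p(0)=1/2$. Therefore
$$\pi'(0)-\frac58\,p'(0)=\frac58\,\chi'(0)-\frac{\nu'(0)}8\Big(\frac12+\chi(0)\Big).$$
The right-hand side can be estimated with error $O_p(n^{-1/2}\operatorname{polylog}n)$. Theorem 2 and Remark 1 thus carry over to the queue.

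**Corollary 2.** *In this queue, some estimator of $\pi'(0)$ has error $O_p(n^{-2/5}\operatorname{polylog}n)$, and no estimator has error $o_p(n^{-2/5}(\log n)^{-3})$.*

This is consistent with the faster queueing estimators in Hong and Liu (2010, §6.2). Those estimators use explicit formulas for the service time density and for the pathwise derivative at a given service time. Corollary 2 shows that a program for generating service times cannot always be converted into an efficient substitute for such formulas.

## 8. Conclusions

Under the smoothness conditions of Hong and Liu (2010), the exponent $2/5$ cannot be improved in general, even by an algorithm designed for one known model. This holds unconditionally for terminating simulations with finite expected running time, and for steady-state simulations with polylogarithmic time per observation. Any theorem that guarantees the rate $n^{-1/2}$ for such simulations must assume more about the model.

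Two questions remain open. Our lower bounds hold along a sequence of budgets, and we do not know whether one model can be hard at every large budget. Also, the terminating model has an unbounded pathwise derivative, and we do not know the optimal exponent for terminating simulations when that derivative is bounded.

## Endnote

1. Some restriction to finite descriptions is necessary. A machine that could store an arbitrary real constant could store $p'(0)$ itself.
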